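# Exact sensitivity of Stackelberg and principal–agent mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the supremum and infimum of the leader's value over all continuous perturbations of a given size of the followers' rewards and transitions. It treats finite-horizon mean-field games, both for a pessimistic leader and for a principal who selects the equilibrium. The followers have finitely many states, at least three, and their initial and transition probabilities are positive. They are entropy-regularized, or unregularized with uniformly mixed equilibria. If only rewards are perturbed, the transitions must be analytic and satisfy a rank condition.

The answer is a minimax formula over the components of nonzero index of a finite-dimensional open set. It holds for every horizon and every error level meeting these assumptions, without monotonicity or uniqueness. It yields an exact stability criterion, the robust value of a principal, and the optimal value of a pessimistic leader with bounded feedback subsidies. The formula fails for two states.

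## 1 Introduction

In a Stackelberg mean-field game, a leader commits to an action and a large population responds with an equilibrium. There may be many equilibria. A pessimistic leader plans for the worst one, whereas a principal in contract theory chooses the best. Both need to know how their value changes when the model of the population is wrong.

Guo, Hu and Zhang [9] showed that these values can jump under arbitrarily small errors. They bounded the perturbed pessimistic value by varying the tolerance $\epsilon$ in the followers' equilibrium condition. Their estimates grow exponentially with the horizon, and one of the two is unavailable for exact equilibria. They left the sensitivity analysis of the principal–agent problem for future work.

The difficulty is to decide which equilibria a perturbation can destroy. Fixed point theory answers this when the whole equilibrium map may be perturbed. In a mean-field game, the coefficients at time $t$ see only the distribution at time $t$. A change aimed at one flow therefore affects every flow through the same distribution, and may create equilibria by joining the past of one flow to the future of another.

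**This work.** Let $\mathcal Z$ be the set of equilibrium outcomes of all models within a given distance of the nominal one. Each connected component $K$ of $\mathcal Z$ has an integer index. Under Assumptions 2.2 and 2.3, Theorem 3.3 constructs a single perturbed model with exactly $|\operatorname{ind}K|$ equilibria in each $K$, located in any prescribed open part of $K$. Hence, for every bounded continuous payoff $R$,
$$\sup_{\text{models}}\ \min_{\text{equilibria}}R=\min_{K:\ \operatorname{ind}K\ne0}\ \sup_K R .$$
This has three consequences.

- It gives the payoff that a principal can guarantee under model error, for an arbitrary set of contracts.
- When the nominal game has finitely many equilibrium components, a component survives all small perturbations exactly when its index is nonzero.
- A leader who pays bounded feedback subsidies can select equilibria as a principal does within each component of nonzero index, but cannot avoid any such component. Subsidies depending on the whole flow do no better than those depending on the current distribution.

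**Other related works.** The closest result is O'Neill's theorem [14], which prescribes the fixed points of a small, unrestricted perturbation of a map. Its analogue for payoff perturbations of finite games fails [10], and is restored by adding duplicate strategies [7, 8]. Here no state or action is added, the perturbations are local in time, and their size need not be small. The proof borrows from Whitney [16] the idea of cancelling intersections of opposite sign along arcs in general position. Its last step is the extension argument used in [14].

For mean-field games, generic stability is studied in [4, 13], and robustness under uniqueness in [2]. Pessimistic leaders with finitely many followers are studied in [11, 17]. Feedback policies that exclude unwanted equilibria are familiar in macroeconomics [1, 3]. Entropy-regularized followers are the mean-field form of quantal response [5, 12].

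**Organization of the paper.** Section 2 describes the model. Section 3 introduces $\mathcal Z$ and states the main theorem. Section 4 gives two counterexamples and the sensitivity results. Section 5 contains the proofs, and Section 6 discusses their scope.

## 2 Mathematical Framework

### 2.1 Game setup

Fix a horizon $T$, finite state and action sets $\mathcal S,\mathcal A$ with $0,1\in\mathcal A$, and an initial distribution $\mu_0$ of full support. Put $\Delta=\mathcal P(\mathcal S\times\mathcal A)$.

A *model* $\phi=(\phi_t)_{t=0}^T$ assigns to $L\in\Delta$, continuously, a pair $\phi_t(L)=(r_t,P_t)$. Here $r_t(s,a)$ is a reward array and $P_t(s'|s,a)>0$ is a transition kernel. There is no kernel at time $T$. Write $P_t(s,a)V=\sum_{s'}P_t(s'|s,a)V(s')$.

**Followers' game.** A policy $\pi$ generates a flow $\mathbf L=(L_t)$ by
$$L_t(s,a)=\mu_t(s)\pi_t(a|s),\qquad \mu_{t+1}=\sum_{s,a}L_t(s,a)P_t(\cdot|s,a),\tag{2.1}$$
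where $(r_t,P_t)=\phi_t(L_t)$. The policy is an *equilibrium* if, with these arrays held fixed, it maximizes
$$\mathbb E\sum_{t=0}^T\big[r_t(s_t,a_t)-\tau\log\pi_t(a_t|s_t)\big].$$
The temperature $\tau\ge0$ is fixed, and $\tau=0$ gives the Nash equilibria of [9]. Equilibria exist by the usual fixed point argument. They form a compact set, which depends upper semicontinuously on the model and on $\tau$.

Every state has positive mass, so $L_t$ determines $\pi_t$. A completely mixed policy is optimal if and only if there are vectors $V_t$, with $V_{T+1}=0$, such that
$$r_t(s,a)+P_t(s,a)V_{t+1}-\tau\log\pi_t(a|s)=V_t(s)\quad\text{for all }t,s,a.\tag{2.2}$$

### 2.2 Game value

The leader chooses $\alpha$ in an arbitrary set $\mathcal A^\ell$. This selects a nominal model $\bar\phi^\alpha$, and she receives $R^\ell(\alpha,\mathbf L)$, which is continuous in $\mathbf L$. Let $\mathcal E(\phi)$ denote the set of equilibria. The values of the pessimistic leader and of the principal are
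$$\mathcal V=\sup_\alpha\min_{\mathcal E(\bar\phi^\alpha)}R^\ell,\qquad \mathcal W=\sup_\alpha\max_{\mathcal E(\bar\phi^\alpha)}R^\ell .$$
We omit $\alpha$ when it is fixed.

**Definition 2.1 (Perturbations).** Let $\delta_r>0$ and $\delta_p\ge0$. A model is *admissible* if, at every $L$, its reward entries differ from the nominal ones by less than $\delta_r$, and its transition entries by less than $\delta_p$. When $\delta_p=0$, its transitions are required to be the nominal ones. A *perturbed game* consists of one admissible model for each $\alpha$. Its values are denoted by $\hat{\mathcal V}$ and $\hat{\mathcal W}$.

This is the perturbation of [9], taken with continuous coefficients and strict inequalities, and with $\mu_0$ and the leader's own data fixed.

**Assumption 2.2 (Mixing).** There is $c>0$ such that every equilibrium of every admissible model satisfies $\pi_t(a|s)\ge c$ for all $t,s,a$.

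This is automatic for $\tau>0$, since admissible rewards are uniformly bounded. For $\tau=0$ it holds at small error levels whenever all nominal equilibria are completely mixed.

For a $C^1$ kernel and an interior point $L$ of $\Delta$, consider two *rank conditions*:

- **(R1)** The vectors $P_t(\cdot|s,a)-P_t(\cdot|s,0)$, evaluated at $L$, span a space of dimension at least two.
- **(R2)** With $\mu_t$ fixed, the map $\pi_t\mapsto\mu_{t+1}$ in (2.1) has a differential of rank at least two at $L$.

If the kernel does not depend on $L$, both say that the effects of the different actions are not all parallel.

**Assumption 2.3 (Dimension).** We have $|\mathcal S|\ge3$. If $\delta_p=0$, the nominal kernels are also real analytic near $\Delta$ and satisfy (R1) and (R2) throughout its interior.

For $\delta_p>0$, the nominal model need only be continuous.

## 3 Analyzing Perturbed Games through Their Outcomes

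Assumptions 2.2 and 2.3 are in force in this section.

**Definition 3.1 (Outcomes).** An *outcome* is a completely mixed policy $\pi$ together with arrays $\theta_t=(r_t,P_t)$, with $P_t$ a positive kernel, such that:

- (2.2) holds for some $V$;
- for the flow given by (2.1), each $\theta_t$ is as close to $\bar\phi_t(L_t)$ as Definition 2.1 requires.

The set of outcomes is $\mathcal Z$.

We identify an equilibrium of $\phi$ with the outcome having $\theta_t=\phi_t(L_t)$. Put
$$m=|\mathcal S|-1\ge2,\qquad d=|\mathcal S|(|\mathcal A|-1)\ge3,\qquad n=(T+1)d .$$
Parametrize completely mixed policies by $x\in\mathbb R^n$, where $x_t(s,a)=\log[\pi_t(a|s)/\pi_t(0|s)]$ for $a\neq0$.

Given $\phi$ and $x$, compute the flow by (2.1). Define $V$ backward in time by the equations (2.2) with $a=0$. For $a\ne0$, let $G_t(x)(s,a)$ be the left side of (2.2) minus the right side. The zeros of $G:\mathbb R^n\to\mathbb R^n$ are exactly the completely mixed equilibria. A zero is *regular* if $DG$ is invertible there, and its *sign* is then that of $\det(-DG)$.

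For a component $K$ of $\mathcal Z$ and an admissible model, let $\operatorname{ind}K$ be the Brouwer degree of $-G$ around those zeros whose outcomes lie in $K$. Call $K$ *essential* if $\operatorname{ind}K\ne0$, and let $\mathcal K$ be the family of essential components.

**Proposition 3.2.**

(a) Every outcome is an equilibrium of some admissible model. The set $\mathcal Z$ is open in the coordinates $(x,V,P)$ if $\delta_p>0$, and in the coordinates $(x,V)$ if $\delta_p=0$.

(b) The index is well defined and independent of the admissible model. The family $\mathcal K$ is finite, and the indices sum to one. Every admissible model has an equilibrium in every essential component.

In particular, the indices can be read from the nominal model. The main theorem shows that they are the only obstruction to removing or relocating equilibria.

**Theorem 3.3.** Suppose that Assumptions 2.2 and 2.3 hold. Choose a nonempty open set $O_K\subset K$ for each $K\in\mathcal K$. Then some admissible $C^1$ model has exactly $|\operatorname{ind}K|$ equilibria in each $O_K$, all regular, and no other equilibrium.

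**Corollary 3.4.** Some admissible model has a unique equilibrium if and only if there is exactly one essential component. In that case, the unique equilibrium can be placed arbitrarily close to any outcome of that component.

## 4 Sensitivity of Stackelberg Mean-Field Games

### 4.1 Obstructions in low dimension

Neither assumption can be omitted.

**Example 4.1 (Two states).** Let $\mathcal S=\mathcal A=\{0,1\}$, $T=\tau=1$, $\mu_0=(\frac12,\frac12)$ and
$$P_0(1|s,a)=\tfrac7{16}+\tfrac14\mathbf 1_{\{(s,a)=(0,1)\}}.$$
Put
$$u=L_0(0,1)-\tfrac14,\quad w=L_0(1,1)-\tfrac14,\quad u'=\pi_1(1|0)-\tfrac12,\quad w'=\pi_1(1|1)-\tfrac12,$$
and let $\rho=4\mu_1(1)-2$ and $v=V_1(1)-V_1(0)$. Near the uniform distribution, take
$$r_0=\log\pi_0(a|s)+af_s,\qquad r_1=\log\pi_1(a|s)+s(u'^2-w'^2)+ag_s,$$
with $(f_0,f_1)=(-w/4,uw)$ and $(g_0,g_1)=(u'+w'-\rho,u'w')$. Extend the rewards continuously to $\Delta$. The two periods impose
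$$\begin{aligned}
\Gamma_0:&\quad uw=0,&&(\rho,v)=(u,w),\\
\Gamma_1:&\quad u'w'=0,&&(\rho,v)=(u'+w',u'^2-w'^2).
\end{aligned}$$
The origin is an isolated equilibrium. Up to sign, its index is the local degree of
$$(u',w')\mapsto\big((u'+w')(u'^2-w'^2),\,u'w'\big).$$
A half-turn of the domain reflects the image, so this degree is zero.

Nevertheless, every small perturbation has an equilibrium nearby. In the $(\rho,v)$-plane, $\Gamma_0$ consists of the two axes and $\Gamma_1$ of the parabolas $v=\pm\rho^2$. Their eight ends alternate on a small circle.

By approximation and Sard's theorem, it suffices to consider perturbations for which the nearby parts of both solution sets over the enclosed disc are compact one-manifolds. Each has an odd number of boundary points near each of its four nominal ends. Thus each end is joined by an arc to another end of the same set.

If an arc of $\Gamma_0$ joins neighbouring ends, it crosses an arc leaving the end of $\Gamma_1$ between them. Otherwise $\Gamma_0$ joins both pairs of opposite ends, and crosses any arc between different ends of $\Gamma_1$. A crossing is an equilibrium.

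So Theorem 3.3 fails for two states. If one adds a third state, entered with a constant probability, the same argument applies to reward perturbations. Hence the rank conditions cannot be dropped when $\delta_p=0$.

**Example 4.2 (Unused actions).** Let $T=\tau=0$ and $|\mathcal A|=3$, and give all states but one a strictly dominant action. Identify the policy at the remaining state with a point $z$ in a triangle of $\mathbb C$ with vertices $e_a$. Choose the triangle to contain $i$ in its interior and $[0,1]$ in the interior of a side. Action $a$ pays $\langle f(z),e_a\rangle$, so equilibria are the fixed points of $z\mapsto\operatorname{Proj}(z+f(z))$.

Let $C=[0,i]\cup[0,1]$. Take a continuous $g$ that equals $1$ near $[0,1]$ and has a single zero, at $i$, of degree three. Let $b\ge0$ be a narrow bump at $\frac12$, and set
$$f(z)=\operatorname{dist}(z,C)g(z)-ib(z).$$
Then $C$ is a component of equilibria. A linear homotopy from $f$ to $g$ shows that its fixed point index is three.

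After a small perturbation, the equilibria near $\frac12$ lie in an interval of the side, where the total index is $-1$, $0$ or $1$. The equilibria near $C$ therefore cannot all be moved close to $\frac12$.

### 4.2 Exact bounds on the game value

**Theorem 4.3.** Suppose that Assumptions 2.2 and 2.3 hold. For every bounded continuous $R:\mathcal Z\to\mathbb R$, with $\phi$ ranging over admissible models,
$$\sup_\phi\min_{\mathcal E(\phi)}R=\min_{K\in\mathcal K}\sup_KR,\qquad \inf_\phi\max_{\mathcal E(\phi)}R=\max_{K\in\mathcal K}\inf_KR.\tag{4.1}$$
If the assumptions hold for each $\alpha$, then over all perturbed games
$$\begin{aligned}
\inf\hat{\mathcal V}&=\sup_\alpha\inf_{\mathcal Z^\alpha}R^\ell,&\qquad \sup\hat{\mathcal V}&=\sup_\alpha\min_{K\in\mathcal K^\alpha}\sup_KR^\ell,\\
\inf\hat{\mathcal W}&=\sup_\alpha\max_{K\in\mathcal K^\alpha}\inf_KR^\ell,&\qquad \sup\hat{\mathcal W}&=\sup_\alpha\sup_{\mathcal Z^\alpha}R^\ell .
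\end{aligned}$$

Next let $(\delta_p,\delta_r)\to0$, either with $\delta_p>0$ throughout or with $\delta_p=0$ throughout. A component $C$ of nominal equilibria is *stable* if each neighbourhood of it contains an equilibrium of every sufficiently small perturbation. Its index is the degree of $-G$ around it.

**Corollary 4.4 (Vanishing errors).** Suppose that, for each $\alpha$, the two assumptions hold at small error levels and $\mathcal E(\bar\phi^\alpha)$ has finitely many components.

(a) A component is stable if and only if its index is nonzero.

(b) For any action set, the principal's guaranteed value satisfies
$$\lim_{\delta\to0}\big(\inf\hat{\mathcal W}\big)=\sup_\alpha\max_{\operatorname{ind}C\ne0}\min_CR^\ell .$$

(c) For a finite action set, the pessimistic value is continuous at the nominal game if and only if
$$\mathcal V=\max_\alpha\min_{\operatorname{ind}C\ne0}\max_CR^\ell .$$

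The perturbation may also be the leader's own instrument. Suppose that she announces continuous subsidies $u_t(s,a,L_t)\in(0,b)$ and receives $R^\ell(\mathbf L)-\sum_t\langle L_t,u_t\rangle$. Define $\mathcal Z$ using nominal rewards increased by $b/2$, with $\delta_r=b/2$ and $\delta_p=0$. It is then the set of pairs consisting of a constant subsidy array and one of its equilibria.

**Corollary 4.5 (Feedback subsidies).** Under the two assumptions, the pessimistic leader's optimal value is
$$\min_{K\in\mathcal K}\ \sup_K\Big[R^\ell(\mathbf L)-\sum_t\langle L_t,u_t\rangle\Big].$$
The value is unchanged if each $u_t$ may depend continuously on the entire flow. If $\mathcal Z$ is connected, it equals the value of a principal with the same subsidies.

## 5 Proofs for the Main Results

**Proof of Proposition 3.2.** (a) Given an outcome, take $\phi_t=(1-\chi_t)\bar\phi_t+\chi_t\theta_t$, where $\chi_t$ is a narrow bump with $\chi_t(L_t)=1$. If $\delta_p=0$, change only the rewards. This model is admissible and has the outcome as an equilibrium. Equation (2.2) determines $r$ from the stated coordinates, and the remaining conditions are strict inequalities.

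(b) Admissible models form a convex set. Along a segment of models, the zeros of $G$ form a compact set by Assumption 2.2. Components of $\mathcal Z$ are open and closed in $\mathcal Z$, so they partition this zero set into finitely many compact, relatively open pieces. Homotopy invariance shows that the index is well defined and constant. A nonzero degree forces a zero.

For $\tau>0$, deform the model to zero rewards and uniform kernels. The zeros stay bounded, and at the end $-G(x)=\tau x$. So the total degree is one. For $\tau=0$, first raise the temperature. The zeros stay bounded by upper semicontinuity and Assumption 2.2. ∎

Below, *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [6]. It contains polynomials, $\exp$, $\log$, and the restrictions to $\Delta$ of functions analytic near $\Delta$. An infinite definable subset of $\mathbb R$ contains an interval. We use the following consequence of the fibre dimension formula [15, Chapter 4].

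**Lemma 5.1 (Counting).** Let $Y$ and $B\subset Y\times\mathbb R^N$ be definable. Suppose that each fibre $B_y$ has codimension at least $k$. Then, for almost every $\omega$, the set $\{y:(y,\omega)\in B\}$ has dimension at most $\dim Y-k$. In particular, it is finite if $\dim Y\le k$ and empty if $\dim Y<k$.

Fix two distinct states $s_1,s_2$. For $h\in\mathbb R^2$, let $\phi[h]$ be the model obtained by adding $h_j$ to $r_T(s_j,1)$. Write $Eh$ for this increment, which is also the resulting increment of $G$. Set
$$M=\{(x,h):G(x)+Eh=0\}.$$

A *continuation from $(t,\mu)$* is a solution $(x_t,\dots,x_T)$ of $G_t=\dots=G_T=0$ for the model $\phi$, started from a positive distribution $\mu_t=\mu$. We say that its first distribution $L_t$ *starts* it.

A point of $M$ is *exceptional* if its flow satisfies (R1) and (R2) at all times $t<T$, and one of the following holds:

- **(E1)** Another point of $M$ has the same $L_T$.
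- **(E2)** For some $t$, its $L_t$ starts a continuation with a different terminal distribution.

**Lemma 5.2 (Generic models).** Let $\phi$ be analytic near $\Delta$. Add to its rewards an array $\omega$ of polynomials in $L$ of degree at most $m$. For almost every $\omega$:

(a) all zeros of $G$ are regular;

(b) there are finitely many continuations from every $(t,\mu)$;

(c) there are finitely many exceptional points, and none has $h=0$.

**Proof.** The flow generated by $x$ does not depend on $\omega$, and $G$ is affine in $\omega$. For $a\ne0$, the value $\omega_t(s,a,L_t)$ enters only the coordinate $G_t(s,a)$. Values at $m+1$ distinct points can be prescribed independently.

(a) Apply Sard's theorem to the constant terms of $\omega$.

(b) Use backward induction on $t$, fixing $\omega_{t+1},\dots,\omega_T$ for which the claim holds at later times. If there are infinitely many continuations from $(t,\mu)$, some coordinate of $x_t$ takes infinitely many values on them. By definability it takes $m+1$ distinct rational values.

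Fix the coordinate and these values. Consider tuples consisting of $\mu$ and $m+1$ policies that take these values and satisfy the equations after time $t$. They form a set of dimension at most $m+(m+1)(d-1)$. Their distributions at time $t$ are distinct, so the equations at time $t$ impose $(m+1)d$ independent conditions on $\omega_t$. Lemma 5.1 excludes such tuples. There are only countably many choices of coordinate and values.

(c) For (E1), let the two points be $(x,h)$ and $(\tilde x,\tilde h)$. Since $G_T$ depends only on $L_T$, we have $h=\tilde h$. Fix the nonempty set $J=\{t:L_t\ne\tilde L_t\}$, and let $b=\max J<T$.

The unknowns are $x$, $h$ and $(\tilde x_t)_{t\in J}$. By (R2), the constraint $\mu_{b+1}=\tilde\mu_{b+1}$ has rank at least two in $x_b$. So the unknowns range over a set of dimension at most $n+|J|d$. The equations $G(x)+Eh=0$ and $G_t(\tilde x)=0$, $t\in J$, impose $n+|J|d$ independent conditions on $\omega$.

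For (E2), let $\tilde x$ be the continuation, and let $t<T$ be the last time at which the two flows agree. The unknowns $x,h,\tilde x_{t+1},\dots,\tilde x_T$ have dimension $n+2+(T-t)d$. The equations $G(x)+Eh=0$ and $G_u(\tilde x)=0$, $u>t$, impose $n+(T-t)d$ independent conditions.

Now add a function of $s$ alone to the reward at $\tilde L_{t+1}$, leaving the reward at $L_{t+1}$ fixed. This preserves those equations and changes $\tilde V_{t+1}$ arbitrarily. By (R1), the equation $G_t(\tilde x)=0$ therefore imposes at least two more conditions.

In both cases Lemma 5.1 leaves finitely many solutions. Requiring $h=0$ removes two unknowns and leaves none. ∎

Call an analytic model with these three properties *generic*. Every admissible $C^1$ model is a $C^1$ limit of admissible generic ones, by polynomial approximation. When $\delta_p=0$, its analytic kernels are left unchanged.

**Lemma 5.3 (Cancelling and moving equilibria).** Let $\phi$ be an admissible $C^1$ model whose equilibria are all regular. Let $p$ be one of them, lying in the component $K$.

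(i) If $q\in K$ is an equilibrium of opposite sign, then $p$ and $q$ can be removed.

(ii) If $O\subset K$ is nonempty and open, then $p$ can be replaced by equilibria lying in $O$.

In both cases the new model is admissible and $C^1$, and all its equilibria are regular. Each other equilibrium of $\phi$ moves arbitrarily little, and no further equilibria appear.

**Proof.** We prove (i) and then give the changes for (ii). The plan is to join $p$ and $q$ inside a smooth piece of $M$ without creating equilibria, and to cancel them there. Sufficiently small $C^1$ changes only move the equilibria slightly, so we keep their names.

**Step 0. Preparation.** We may assume that (R1) and (R2) hold along the flows of $p$ and $q$. This is given if $\delta_p=0$.

If $\delta_p>0$, let $(\mathbf L,V)$ belong to $p$. Add to $P_t$ a small constant array $Q_t$ whose rows sum to zero and which satisfies $\sum L_t(s,a)Q_t(\cdot|s,a)=0$. Subtract $Q_t(s,a)V_{t+1}$ from the reward. The policy of $p$ remains an equilibrium. The differences between rows of $Q_t$ are unrestricted, so we obtain (R1).

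Next add to every row the same small linear function of $L-L_t$, with values in the zero-sum vectors. A suitable choice gives (R2). Both conditions are open, so $q$ can be treated afterwards. Finally, make $\phi$ generic.

For each $t$, let $B_t$ be the following set of triples $(L,r,P)$, with $L$ interior. A triple belongs to $B_t$ if it satisfies (2.2) at time $t$, where $V_{t+1}$ comes from a continuation of $\phi$ from
$$\Big(t+1,\ \sum_{s,a} L(s,a)P(\cdot|s,a)\Big)$$
whose action probabilities are all at least $c$. At time $T$, use $V_{T+1}=0$.

By compactness, $B_t$ is relatively closed. By Lemma 5.2(b), for fixed $(L,P)$ its section in $r$ is a finite union of affine subspaces of codimension $d$. These sets will be used through the following observation.

> **(∗)** Suppose an admissible model $\phi'$ agrees with $\phi$ outside sets $U_t$ in the interior of $\Delta$, and the graphs of both $\phi_t$ and $\phi'_t$ over $U_t$ miss $B_t$. Then the two models have the same equilibria, and no equilibrium has $L_t\in U_t$.

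Indeed, suppose an equilibrium of either model has $L_t\in U_t$, and take the last such $t$. Its later part is a continuation of $\phi$. Its data at time $t$ therefore lie in $B_t$, a contradiction.

**Step 1. A curve in general position.** Let $e=(1,0)$. For small $\sigma\ge0$, the model $\phi[\sigma e]$ has equilibria $p(\sigma)$ and $q(\sigma)$ depending analytically on $\sigma$. The corresponding points of $M$ satisfy the rank conditions and are not exceptional. This has two consequences.

First, $p$ and $q$ have different $L_T$ by (E1), and hence different $L_t$ at every time by (E2).

Second, for small $\sigma>0$, no distribution $L_t$ of $p(\sigma)$ or $q(\sigma)$ starts a continuation of $\phi$. By (E2), such a continuation would have the same $L_T$, and the terminal equations would force $\sigma=0$. In particular, these analytic curves $\sigma\mapsto L_t$ are nonconstant. They are thus injective on a short interval $[0,\sigma_1]$, with nonzero derivative on $(0,\sigma_1]$.

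Since $K$ is open and connected, there is a definable $C^2$ curve $\gamma:[0,1]\to K$ equal to $p(\sigma)$ near $0$ and to $q(1-\sigma)$ near $1$. Denote its data by $x(\sigma)$, $L_t(\sigma)$, $\theta_t(\sigma)$, and so on. Choose $\kappa>0$ such that the rewards of $\phi$ and of $\gamma$ differ from the nominal ones by less than $\delta_r-4\kappa$.

Choose a definable $C^2$ curve $h(\sigma)$ with $|h|<\kappa$ that is nonzero on $(0,1)$, equals $\sigma e$ near $0$, and equals $(1-\sigma)e$ near $1$. Put
$$\tilde\theta_t=\theta_t\quad(t<T),\qquad \tilde\theta_T=\theta_T-Eh .$$

Take $I=(\sigma_0,1-\sigma_0)$ with $\sigma_0$ small. Outside $I$, we then have $\tilde\theta_t(\sigma)=\phi_t(L_t(\sigma))$, the rank conditions hold, and $DG$ is invertible. The two end segments have disjoint images under each $L_t$.

Let $\beta\ge0$ be a definable $C^2$ function that is positive exactly on $I$. In the coordinates of Proposition 3.2, add $\beta(\sigma)(\xi_0+\sigma\xi_1)$ to $\gamma$. We claim that, for almost every small $(\xi_0,\xi_1)$, the following hold for all $\sigma\in I$ and all $t$:

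1. $\dot L_t(\sigma)\ne0$, and $L_t(\sigma)\ne L_t(\sigma')$ for every other $\sigma'\in[0,1]$.
2. $(L_t(\sigma),\phi_t(L_t(\sigma)))\notin B_t$.
3. If $t<T$, then $P_t(\sigma)$ satisfies (R1) and $\dot\mu_{t+1}(\sigma)\ne0$.
4. $(L_t(\sigma),\tilde\theta_t(\sigma))\notin B_t$.

The parameters move $\gamma(\sigma)$ and $\dot\gamma(\sigma)$ freely and independently. They also move $\gamma(\sigma)-\gamma(\sigma')$ freely. We apply Lemma 5.1 to each condition.

- For 1, each of the equations $\dot x_t(\sigma)=0$ and $x_t(\sigma)=x_t(\sigma')$ has codimension $d\ge3$. There are at most two curve parameters.
- For 2, given $\mu_t(\sigma)$, only finitely many values of $x_t(\sigma)$ are forbidden. The codimension is $d$.
- For 3, if $\delta_p>0$, the $m\times d$ matrices of rank at most one have codimension $(m-1)(d-1)\ge2$. Also, $\dot P_t$ moves $\dot\mu_{t+1}$ in $m\ge2$ directions. If $\delta_p=0$, (R1) is assumed, and $\dot x_t$ moves $\dot\mu_{t+1}$ in two directions by (R2).
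- For 4 with $t<T$, failure means that
$$\big(P_t(s,a)-P_t(s,0)\big)\big(V_{t+1}(\sigma)-\tilde V\big)=0\quad\text{for all }s,a,$$
for one of finitely many continuation values $\tilde V$. By (R1), this has codimension at least two in $V_{t+1}(\sigma)$. For $t=T$, condition 4 follows from $h(\sigma)\ne0$.

This proves the claim. Conditions 1, 2 and 4 also hold at the endpoints of $I$, by the choice of the end segments.

**Step 2. Putting the curve into $M$.** For $\lambda\in[0,1]$, set
$$D_t(\sigma,\lambda)=(1-\lambda)\phi_t(L_t(\sigma))+\lambda\tilde\theta_t(\sigma)+\lambda(1-\lambda)\beta(\sigma)\zeta_t,$$
where $\zeta_t$ is a small reward array. Consider the compact set
$$\{(L_t(\sigma),D_t(\sigma,\lambda)):\sigma\in\bar I,\ 0\le\lambda\le1\}.\tag{5.1}$$
On the boundary of the parameter rectangle it misses $B_t$, by conditions 2 and 4. At an interior point, the forbidden $\zeta_t$ have codimension $d\ge3$. By Lemma 5.1, we may choose $\zeta_t$ so that all of (5.1) misses $B_t$. By convexity, its values satisfy the admissibility bounds, with reward errors below $\delta_r-3\kappa$.

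By condition 1, $L_t(\cdot)$ is an embedding on a slightly larger interval than $\bar I$. Near $L_t(\bar I)$, let $\sigma_t(L)$ be the parameter of the nearest point on this arc. It is definable and $C^1$. Let $\chi_t$ be a definable $C^1$ cutoff with values in $[0,1]$, equal to one on $L_t(\bar I)$ and supported in a thin compact neighbourhood $U_t$. Define
$$\phi'_t(L)=\phi_t(L)+D_t(\sigma_t(L),\chi_t(L))-D_t(\sigma_t(L),0)$$
on $U_t$, and $\phi'_t=\phi_t$ elsewhere.

When $U_t$ is thin enough, both graphs over it are as close as we wish to (5.1). Hence $\phi'$ is admissible, and (∗) shows that the equilibria are unchanged. Moreover, $\phi'_t(L_t(\sigma))=\tilde\theta_t(\sigma)$ for all $\sigma\in[0,1]$. So the curve $(x(\sigma),h(\sigma))$ lies in the set $M$ of the new model.

**Step 3. Making $M$ smooth along the curve.** We add to the coefficients terms of the form
$$\chi_t(L)\,\beta(\sigma_t(L))\ \Xi_t\big(L-L_t(\sigma_t(L))\big),\tag{5.2}$$
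where $\Xi_t$ is linear. These terms vanish on the curve, and for small $\Xi_t$ observation (∗) still applies. At $L_t(\sigma)$ with $\sigma\in I$, their derivatives range over all linear maps that annihilate $\dot L_t(\sigma)$. On the end segments, neither Step 2 nor (5.2) changes the first derivatives.

If $\delta_p>0$, first add such a term, with zero-sum values, to every row of $P_t$. This changes the $m\times d$ matrix in (R2) freely, unless $\dot L_t(\sigma)$ is one of the directions with fixed $\mu_t$. In that case one column is the fixed nonzero vector $\dot\mu_{t+1}(\sigma)$, and the others are free. In either case, rank at most one has codimension $(m-1)(d-1)\ge2$. Lemma 5.1 gives (R2) along the whole curve. If $\delta_p=0$, it already holds.

Next apply (5.2) to the rewards. We claim that, for almost every $(\Xi_t)$, the map $(x,h)\mapsto G(x)+Eh$ is a submersion along the curve. Only $\sigma\in I$ needs checking. Failure means that some unit vector $y=(y_t)\in\mathbb R^n$ annihilates the images of both $E$ and $DG$.

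Define arrays $\nu_t$ by $\nu_t(s,a)=y_t(s,a)$ for $a\neq0$ and
$$\sum_a\nu_0(s,a)=0,\qquad \sum_a\nu_{t+1}(s',a)=\sum_{s,a}\nu_t(s,a)P_t(s'|s,a).$$
The terms containing $V$ telescope, which gives
$$\langle y,G\rangle=\sum_t\langle\nu_t,r_t-\tau\log\pi_t\rangle.\tag{5.3}$$
Fix the nonempty set $J=\{t:\nu_t\ne0\}$, and suppose it consists of $k$ maximal intervals.

We first bound the number of unknowns. We have $y_t=0$ outside $J$. If an interval ends at $b<T$, then $\nu_{b+1}=0$ imposes, given the earlier coordinates, at least two conditions on $y_b$, by (R1). If it ends at $T$, annihilating the image of $E$ imposes two conditions on $y_T$. Allowing for $\sigma$ and for $|y|=1$, the possible pairs $(\sigma,y)$ have dimension at most $|J|d-2k$.

We next count the conditions on $(\Xi_t)$. By (5.3), these parameters can add to $y^\top DG$ any functional
$$u\mapsto\sum_{t\in J}f_t(DL_t\,u),\qquad f_t(\dot L_t(\sigma))=0,$$
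where $DL_t$ is the derivative of $x\mapsto L_t$. A vector in the common kernel of these functionals satisfies $DL_t\,u=c_t\dot L_t(\sigma)$, and hence $u_t=c_t\dot x_t(\sigma)$, for $t\in J$.

Since $L_t$ determines $\mu_{t+1}$ and $\dot\mu_{t+1}\ne0$, the number $c_t$ is constant on each interval of $J$. The common kernel thus has dimension at most $n-|J|d+k$. Consequently, $y^\top DG=0$ imposes at least $|J|d-k$ conditions on $(\Xi_t)$. This exceeds $|J|d-2k$, and Lemma 5.1 proves the claim.

**Step 4. Cancellation.** Approximate the resulting model in $C^1$ by a generic model $\phi''$, keeping reward errors below $\delta_r-3\kappa$. Submersivity and the rank conditions persist near the curve. By the implicit function theorem, the set $M$ of $\phi''$ contains a connected, relatively open smooth surface through $p$ and $q$. On this surface $|h|<\kappa$ and the rank conditions hold.

Deleting finitely many points does not disconnect a surface. Hence it contains a closed disc $N$, with $p$ and $q$ in its interior, that misses all exceptional points and all other zeros of $h$. By (E1), no point of $N$ shares its $L_T$ with another point of $M$.

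Orient the surface as a regular level set. The Jacobian determinant of $(x,h)\mapsto(G(x)+Eh,h)$ is $\det DG$. Therefore $h:N\to\mathbb R^2$ has opposite local degrees at $p$ and $q$, and its winding number on $\partial N$ is zero. There is then a continuous, nowhere zero map $h^*:N\to\mathbb R^2$ that equals $h$ near $\partial N$. By radial truncation we may take $|h^*|\le\kappa$.

The set $M\cap\{|h|\le2\kappa\}$ is compact by Assumption 2.2. On it, consider the continuous function equal to $h-h^*$ on $N$ and to zero elsewhere. It depends only on $L_T$. By compactness and the Tietze theorem, it equals $\eta(L_T)$ for a continuous $\eta:\Delta\to\mathbb R^2$ with $|\eta|\le2\kappa$. We may take $\eta$ to vanish near the terminal distributions of the other equilibria.

Add $E\eta(L)$ to the terminal reward of $\phi''$. The resulting model is admissible, and its equilibria correspond to the points of $M$ where $h=\eta(L_T)$. On $N$ this equation says $h^*=0$, which is impossible. Off $N$ it says $h=0$. Exactly $p$ and $q$ have been removed.

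Finally, replace $\eta$ by a uniformly close smooth function that still vanishes near the other equilibria. By upper semicontinuity, no equilibrium is added. This proves (i).

**Step 5. Changes for (ii).** Let $\gamma$ run from $p$ to a point of $O$, with no second end segment. Take $I=(\sigma_0,1]$, with $\beta$ and $h$ nonzero at $1$, and prolong the curves slightly to define $\sigma_t$. Steps 0–3 apply as before.

In Step 4, choose $N$ to contain in its interior both $p$ and a point $(x^\circ,h^\circ)$ whose outcome, as an equilibrium of $\phi''[h^\circ]$, lies in $O$. By a radial extension on the disc, choose $h^*$ to vanish only at this point. There $\eta=h^\circ$, so the new equilibrium has precisely that outcome.

Smooth $\eta$, and use Sard's theorem to make all equilibria regular by a small constant change of rewards. The new equilibrium may split, but the resulting equilibria stay in $O$. ∎

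**Proof of Theorem 3.3 and Corollary 3.4.** Set $O_K=K$ for the inessential components, and let $O=\bigcup_KO_K$. Consider the admissible $C^1$ models whose equilibria are all regular. Such models exist, and each has finitely many equilibria. Choose one that minimizes first the number of equilibria outside $O$, and then the total number.

By Lemma 5.3(ii), no equilibrium lies outside $O$. By Lemma 5.3(i), all equilibria in a component $K$ have the same sign. Their signs sum to $\operatorname{ind}K$, so there are exactly $|\operatorname{ind}K|$ of them. This proves the theorem.

If there is only one essential component, its index is one, and the theorem gives a unique equilibrium in any open part of it. If there are several, Proposition 3.2 rules out uniqueness. ∎

**Proof of Theorem 4.3.** Proposition 3.2(b) gives "$\le$" in the first identity of (4.1). For the reverse inequality, apply Theorem 3.3 with
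$$O_K=\{z\in K:R(z)>\textstyle\sup_KR-\varepsilon\}$$
and let $\varepsilon\downarrow0$. Replacing $R$ by $-R$ gives the second identity.

Proposition 3.2(a) gives
$$\inf_\phi\min_{\mathcal E(\phi)}R=\inf_{\mathcal Z}R,\qquad \sup_\phi\max_{\mathcal E(\phi)}R=\sup_{\mathcal Z}R.$$
A perturbed game chooses its model separately for each $\alpha$. Both the infimum and the supremum over perturbed games therefore commute with $\sup_\alpha$, and the four formulas follow. ∎

**Proof of Corollary 4.4.** Fix $\alpha$. By upper semicontinuity, $\mathcal Z$ eventually lies in any given neighbourhood of the nominal equilibrium outcomes. For small errors, distinct components $C$ therefore lie in distinct components $K_C$ of $\mathcal Z$, and $K_C$ shrinks to $C$.

Computing with the nominal model gives $\operatorname{ind}K_C=\operatorname{ind}C$, and index zero for all other components. Part (a) now follows from Proposition 3.2 and Theorem 3.3. Also, the infimum and supremum of $R^\ell$ on $K_C$ tend to its minimum and maximum on $C$.

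The quantity $\inf_\phi\max_{\mathcal E(\phi)}R^\ell$ increases as the errors decrease. Its limit is thus a supremum, and commutes with $\sup_\alpha$. This proves (b).

For finitely many actions, pass to the limit in both formulas for $\hat{\mathcal V}$. The infimum tends to $\mathcal V$, and the supremum tends to the expression in (c). ∎

**Proof of Corollary 4.5.** The net payoff is a bounded continuous function on $\mathcal Z$, so (4.1) gives the formula.

Now let the subsidies depend on the whole flow. Freezing them at an equilibrium shows that its outcome lies in $\mathcal Z$ and satisfies the mixing bound. The map $G$ is still continuous, and the homotopy in Proposition 3.2(b) still gives an equilibrium in every essential component. So the same upper bound applies.

If $\mathcal Z$ is connected, the formula is the supremum of the net payoff over $\mathcal Z$, which is the principal's value. ∎

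## 6 Discussions

Theorem 4.3 explains an asymmetry between the two problems of [9]. A pessimistic leader is harmed when an error creates an equilibrium. Every point of $\mathcal Z$ can be created, so enlarging the response set protects her exactly. A principal is harmed when an error destroys an equilibrium. She can rely only on a component of nonzero index, and must value it at its worst point.

The results concern exact equilibria and errors measured in the uniform norm. The models constructed in Lemma 5.3 may be very steep. If perturbations must also obey a fixed Lipschitz bound, the formulas remain valid as bounds but need not be equalities. The reduction is finite-dimensional, but no efficient algorithm is claimed. Exact formulas for two states, and for unregularized equilibria with unused actions, remain open. Examples 4.1 and 4.2 show that they must involve more than the indices of components.
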